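# Smoothing Is Cheaper than Filtering: The Complexity of Multivariate Matérn State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of inference in the full-rank multivariate State-Space Model with Matérn innovations, observed at $m$ sites over $T$ steps with an arbitrary pattern of missing and heterotopic data. Let $n$ be the smallest of $m$, $T$ and the memory length of the latent autoregression. We give a deterministic algorithm that computes the log-likelihood and all smoothed means and variances in $mTn$ operations, up to factors logarithmic in the size and the accuracy. With matrix multiplication exponent $\omega$, the cost is $mTn^{\omega-2}$. The result holds in every dimension, for every smoothness, and up to and including a unit root. The corresponding filter costs $n$ times more. Conversely, we reduce triangle detection to the likelihood, matrix multiplication to smoothing, and 4-clique detection to filtering. Under standard conjectures, all three bounds are therefore optimal among algorithms that do not use fast matrix multiplication. For $m=T$ and a unit root, smoothing takes about $m^{2.372}$ operations, whereas a subcubic filter would give a subcubic algorithm for 4-clique detection.

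## 1 Introduction

Monitoring networks record several variables at many sites over long periods. The records are rarely complete: different variables are measured at different stations, which is called heterotopy, and each series has gaps. A standard description of such data is the multivariate State-Space Model (SSM), in which the observations load on latent autoregressive fields with Matérn innovations (Calculli et al., 2015).

Inference for this model normally goes through the Kalman filter. The likelihood is the product of the filter's predictive densities, and the smoother is a backward pass through its output. With $m$ sites and $T$ steps, all three cost $\mathcal O(m^3T)$.

Rodeschini et al. (2025) lower this to $\mathcal O(mR^2T)$ with a Low-Rank SSM (LR-SSM), built on a finite element mesh with $R$ vertices. The price is a change of model. In their air-quality study, cutting the rank to a quarter more than doubles the estimated measurement error variances. This raises the question of what inference in the full-rank model really costs.

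Three groups of faster methods bear on the question. Low-rank filters (Cressie et al., 2010) discard fine-scale variation, which can seriously affect the likelihood (Stein, 2014). Kronecker methods give fast matrix–vector products under missingness and rely on iterative solvers (Lin et al., 2025). Sparse methods include the multi-resolution and Vecchia filters (Jurek and Katzfuss, 2021; Nag and Katzfuss, 2026), for which we know of no accuracy guarantee that is uniform over designs. For a single field, Schäfer et al. (2021) prove a near-linear bound for Green's functions of integer order, homogeneous designs and noise-free data.

Sparse elimination can also be applied in space and time together. On a line with half-integer smoothness, the model is Markov on an $m\times T$ grid, and nested dissection (George, 1973) costs $\mathcal O(mT\min(m,T))$. In the plane, the same method applied to the approximation of Lindgren et al. (2011), on a regular mesh with $m$ vertices, costs $\mathcal O(m^{5/2}T)$ when $T\ge\sqrt m$.

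Less is known about lower bounds. Musco et al. (2018) reduce triangle detection to accurate log-determinants of general matrices. The superlinear cost of direct methods for crossed random effects is well documented (Ghosh et al., 2022).

In this paper, we prove upper bounds and matching reductions for the full-rank SSM. Let $\tau$ be the memory length of the autoregression and $n=\min(m,T,\tau)$. Up to logarithmic factors, the results are as follows.

| Task | Kalman recursions | This paper | With fast multiplication | At least as hard as |
|---|---|---|---|---|
| Likelihood | $m^3T$ | $mTn$ | $mTn^{\omega-2}$ | triangle detection |
| Smoothing | $m^3T$ | $mTn$ | $mTn^{\omega-2}$ | matrix multiplication |
| Filtering | $m^3T$ | $mTn^2$ | $mTn^{\omega-1}$ | 4-clique detection |

The cost per observation is thus governed by temporal persistence. For very persistent fields, the cubic cost of a Kalman step is matched by a lower bound for filtering, but the likelihood and the smoother can avoid it.

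Section 2 sets out the model and states the results. Section 3 constructs the algorithm, and Section 4 concludes. The proofs are in the Appendix.

## 2 Multivariate State-Space Model Framework

Let $\mathcal S\subset[0,1]^d$ be a set of $m$ sites. For $s\in\mathcal S$ and $t=1,\dots,T$, consider

$$
y(s,t)=Wz(s,t)+\varepsilon(s,t),\qquad z(s,t)=Fz(s,t-1)+\eta(s,t). \tag{1}
$$

Here $W$ is any $p\times q$ matrix and $F=\operatorname{diag}(f_1,\dots,f_q)$ with $f_k\in[-1,1]$. The errors are independent $N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2))$ vectors. Fixed effects and other mean terms are assumed to have been subtracted.

The Gaussian fields $\eta_k(\cdot,t)$ are independent over $k$ and $t$, with Matérn covariance

$$
M_k(x)=\frac{(\kappa_k|x|)^{\nu_k}K_{\nu_k}(\kappa_k|x|)}{2^{\nu_k-1}\Gamma(\nu_k)}
=\frac1{\Gamma(\nu_k)}\int_{\mathbb R}\exp\Big(\nu_kw-e^w-\tfrac14\kappa_k^2|x|^2e^{-w}\Big)dw. \tag{2}
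$$

The initial state is Gaussian with

$$
\operatorname{Cov}(z(s,0),z(s',0))=\operatorname{diag}\big(\vartheta_kM_k(s-s')\big)+\Sigma_0\mathbf 1\{s=s'\},
$$

where $\vartheta_k\ge0$ and $\Sigma_0\succeq0$. This covers both the stationary start and the spatially independent start of Rodeschini et al. (2025). The initial state, innovations and errors are mutually independent.

A *cell* is a triple $c=(i,s,t)$ of a variable, a site and a time. The data are the values of $y$ on an arbitrary set of cells. Prediction sites can be included in $\mathcal S$ as sites with no data. We define

$$
\tau=\frac1{1-\max_k|f_k|}\in[1,\infty],\qquad n=\min(m,T,\tau).
$$

### 2.1 Computational Tasks

Write $y_{1:t}$ for the data up to time $t$. We consider three tasks.

- **Likelihood:** compute $\log p(y_{1:T})$.
- **Smoothing:** compute the mean and the $q\times q$ covariance of $z(s,t)$ given $y_{1:T}$, for all $s,t$.
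- **Filtering:** compute the mean and the $q\times q$ covariance of $z(s,t)$ given $y_{1:t}$, and $\log p(y_{1:t})$, for all $s,t$.

Smoothing and filtering both return $\mathcal O(mT)$ numbers. One parameter $L\ge2$ measures the range of the input and the required precision.

**Assumption 1.** We have $mT\le e^L$, and distinct sites differ by at least $e^{-L}$ in some coordinate. The $\sigma_i^2$ and $\kappa_k$ lie in $[e^{-L},e^L]$. The data, the $\vartheta_k$ and the entries of $W$ and $\Sigma_0$ are at most $e^L$ in absolute value. Each output is required within $e^{-L}$.

We count exact operations on real numbers: arithmetic, comparisons, square roots, exponentials and logarithms. Fix $\omega\in[2,3]$ such that a recursive bilinear algorithm multiplies $k\times k$ matrices in $\mathcal O(k^\omega)$ operations. Ordinary multiplication gives $\omega=3$, and $\omega=2.372$ is admissible (Alman et al., 2025). The notation $\tilde{\mathcal O}$ hides a factor $CL^C$, where $C$ depends only on $d,p,q,\omega$ and the $\nu_k$.

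### 2.2 Upper Bounds, Lower Bounds, and Separation

We begin with the main algorithmic result.

**Theorem 1 (Likelihood and Smoothing).** *Under Assumption 1, a deterministic algorithm solves the likelihood and smoothing tasks in $\tilde{\mathcal O}(mTn^{\omega-2})$ operations.*

The proof is in Appendix C. No regularity of the network or of the missingness is needed, and $W$ may have any rank. At a unit root with $T\ge m$, the bound improves on the Kalman recursions by a factor $m$, even if these also use fast multiplication. For bounded $\tau$ it is nearly linear in the number of cells.

**Theorem 2 (Filtering).** *Under Assumption 1, a deterministic algorithm solves the filtering task on line, in $\tilde{\mathcal O}(mn^{\omega-1})$ operations per time step.*

The proof is in Appendix D. The next result accounts for the dependence on $n$ and for the gap between the two theorems.

**Theorem 3 (Reductions).** *Let $p=q=2$, with any $d,\nu_1,\nu_2$. Given $m,T,\tau$ with $n\ge7$, put*

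$$
k=\lfloor n/7\rfloor,\qquad Q=\Big\lfloor\frac m{3k}\Big\rfloor\Big\lfloor\frac T{7k}\Big\rfloor\asymp\frac{mT}{n^2}.
$$

*Each problem below can be solved with $\tilde{\mathcal O}(mT)$ operations and a bounded number of calls to the stated task, on models with these values of $m,T,\tau$ and with $L=\mathcal O(\log(mT))$.*

1. *From the likelihood: decide whether any of $Q$ tripartite graphs with parts of size $k$ contains a triangle.*
2. *From the smoothed covariances: compute $Q$ products of pairs of $k\times k$ zero–one matrices.*
3. *From the filtered variances alone, or from the sequence $\log p(y_{1:t})$ alone: decide whether any of $Q$ four-partite graphs with parts of size $k$ contains a 4-clique.*

The graphs and matrices are encoded only in the pattern of missing data.

**Corollary 1.** *In the sense of Theorem 3, the likelihood detects triangles in graphs with $N\asymp(mTn)^{1/3}$ vertices, and smoothing multiplies zero–one matrices of that order. Filtering detects 4-cliques in graphs with $N\asymp(mTn^2)^{1/4}$ vertices. For $m=T\le\tau$, we have $N\asymp m$ in each case.*

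Both results are proved in Appendix E. The reductions are unconditional. They become lower bounds under the following conjectures.

For $\omega=3$, the total costs in Theorems 1 and 2 are $N^3$ and $N^4$, the costs of exhaustive search. It is conjectured that no polynomial saving on these is possible for "combinatorial" algorithms, informally those that avoid fast matrix multiplication (Vassilevska Williams and Williams, 2018; Abboud et al., 2018). Within that class, our bounds are then optimal for all relative sizes of $m$, $T$ and $\tau$.

For unrestricted algorithms, take $m=T\le\tau$. Smoothing costs $\tilde{\mathcal O}(m^\omega)$, and any smaller exponent would carry over to zero–one matrix products. The best known method for 4-clique detection (Eisenbrand and Grandoni, 2004) is at least cubic, even if $\omega=2$. Unless that barrier can be broken, filtering is polynomially harder than smoothing. Likewise, the individual terms $\log p(y_t\mid y_{1:t-1})$ are then harder to compute than their sum.

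## 3 Signed Low-Rank Decomposition

The algorithm replaces one LR-SSM by a tree of them. Splitting a kernel by scale and expanding Gaussians locally are standard in fast summation (Greengard and Strain, 1991; Jiang and Greengard, 2025). Low-rank terms on a tree underlie the multi-resolution approximation of Katzfuss (2017). Here the regions overlap slightly and each overlap enters with a negative sign, which makes the error of a cut exponentially small. The resulting system lives on a two-dimensional grid, whatever the value of $d$.

### 3.1 The Reduced Problem

Appendix C.1 justifies two simplifications. First, a missing value is treated as an observation with a very large error variance. The covariance of the data vector $y$ is then $A=K+\Sigma$, with $\Sigma$ diagonal and $K$ the covariance of the signal $Wz$ on all cells.

Second, each $M_k$ is replaced by a positive combination of $\mathcal O(L^2)$ Gaussians. This gives

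$$
K=K_0+\sum_{k,l}K_{kl},\qquad
K_{kl}(c,c')=a_{kl}W_{ik}W_{i'k}\,\Gamma_k(t,t')\,e^{-|s-s'|^2/(2h_{kl}^2)}. \tag{3}
$$

Here $a_{kl}>0$, and $\Gamma_k$ is the covariance of a scalar autoregression with coefficient $f_k$, unit innovation variance and initial variance $\vartheta_k$. The term $K_0$ comes from $\Sigma_0$ and vanishes unless $s=s'$. Every term is positive semidefinite.

We fix $\Theta=e^{\mathcal O(L)}\ge\max(400,e^L)$ so large that

$$
\dim A\le\Theta,\qquad \operatorname{tr}K\le\Theta/2,\qquad \|y\|^2\le\Theta,\qquad 2/\Theta\le\Sigma_{cc}\le\Theta/4, \tag{4}
$$

and that the initial state contributes at most $\Theta e^{-(t+t')/\tau}$ in absolute value to $K(c,c')$. It then suffices to approximate

$$
\log\det A,\qquad A^{-1}y,\qquad \operatorname{diag}(A^{-1}). \tag{5}
$$

### 3.2 Choice of the Tree

Put $J=d\lceil3L\rceil$, $\ell_j=(2/3)^{\lfloor j/d\rfloor}$ and $g_j=\ell_j/(3J)$.

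> **Algorithm 1: Signed tree.** Start from a root carrying $\mathcal S$. For each node $v$ of depth $j<J$, with site set $S_v$:
>
> 1. In coordinate $1+(j\bmod d)$, take an interval of length $\ell_j$ that contains $S_v$.
> 2. Divide its middle third into $J$ slabs of width $g_j$, and select a slab with the fewest sites.
> 3. Let $S^-,S^0,S^+$ be the sites of $S_v$ below, in and above this slab.
> 4. Create children $u$ with site sets $S^-\cup S^0$, $S^0\cup S^+$, $S^0$ and signs $\chi_u=+1,+1,-1$. Discard empty children.

Each child lies in an interval of length $2\ell_j/3$ in the coordinate just cut, so step 1 is always possible. Since $\ell_J<e^{-L}$, each leaf carries one site. The children of $v$ carry at most $(1+2/J)|S_v|$ sites in total. Every depth therefore carries at most $e^2m$ sites, counted with multiplicity.

### 3.3 The Low-Rank Model at a Node

Let $\gamma=C_*J\log\Theta$, where $C_*$ is a large absolute constant, and let $\rho=\sqrt{2\log(8\Theta^2)}$. Set $\bar h_0=\infty$, $\bar h_{j+1}=g_j/(\gamma\rho)$ and

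$$
A_j=\Sigma+K_0+\sum_{h_{kl}\le\bar h_j}K_{kl},
$$

so that $A_0=A$. Write $X[v]$ for the restriction of $X$ to the cells with site in $S_v$.

Let $v$ have depth $j<J$ and fix $s_v\in S_v$. For each term $(k,l)$ of $A_j-A_{j+1}$, put $x=(s-s_v)/h_{kl}$. Then $|x|\le b:=3\sqrt d\,J\gamma\rho$ on $S_v$, and

$$
e^{-|s-s'|^2/(2h_{kl}^2)}=\sum_{\alpha\in\mathbb N^d}\psi_\alpha(s)\psi_\alpha(s'),\qquad
\psi_\alpha(s)=e^{-|x|^2/2}\frac{x^\alpha}{\sqrt{\alpha!}}. \tag{6}
$$

We keep the indices with $|\alpha|<2(b^2+\gamma)$. To each retained triple $(k,l,\alpha)$ we attach an independent autoregression with covariance $\Gamma_k$ and loading $a_{kl}^{1/2}\psi_\alpha(s)W_{\cdot k}$.

At a leaf there is only one site, so $A_J[v]-\Sigma[v]$ is represented exactly. We use one autoregression for each remaining $(k,l)$, and $q$ states without innovations for $K_0$.

Every node thus carries an LR-SSM with state dimension at most $R=\tilde{\mathcal O}(1)$:

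$$
x_v(t)=F_vx_v(t-1)+G_{v,t}\xi_v(t)\quad(0\le t\le T),\qquad x_v(-1)=0. \tag{7}
$$

Its inputs $\xi_v(t)$ are standard normal, and its output at $(s,t)$ is $H_v(s)x_v(t)$, where $H_v(s)$ collects the loadings. Let $U_v$ be the linear map from all inputs to all outputs.

### 3.4 The Recursion

Matrices on different sets of cells are padded with zeros before being added. We define $P_v$ and $\Lambda_v$ from the leaves upwards. First put

$$
(B_v,\Lambda_v^-)=
\begin{cases}
\big(\Sigma[v]^{-1},\ \log\det\Sigma[v]\big)&\text{at a leaf},\\[2pt]
\sum_{u\text{ child of }v}\chi_u\,(P_u,\Lambda_u)&\text{otherwise}.
\end{cases}
$$

Then put

$$
C_v=I+U_v'B_vU_v,\qquad P_v=B_v-B_vU_vC_v^{-1}U_v'B_v,\qquad \Lambda_v=\Lambda_v^-+\log\det C_v. \tag{8}
$$

At the root, $P_v$ approximates $A^{-1}$ and $\Lambda_v$ approximates $\log\det A$.

The dense matrices in (8) are never formed. We instead arrange the states (7) on a grid of leaves by times and use nested dissection. When $\tau$ is much smaller than $T$, the procedure is applied to overlapping time windows.

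## 4 Conclusion

For the multivariate Matérn SSM, the spatial rank can be kept in full at a cost that depends on the accuracy only through its logarithm. What remains is the interaction of persistence with missing data. With ordinary multiplication, it costs a factor $n$ for the likelihood and the smoother and a factor $n^2$ for the filter.

These results concern exponents. The logarithmic factors in our construction are large, rounding errors are not analysed, and we make no claim about running times at present data sizes. The reductions are worst-case and use polynomially large parameters and polynomially small errors. They concern variances and likelihoods, and do not cover means alone or Monte Carlo accuracy.

Two questions remain. One is the exact exponent of filtering with fast multiplication, which for $m=T\le\tau$ lies between that of 4-clique detection and $\omega+1$. The other is whether smoothed means alone can be computed in nearly linear time at a unit root.

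# Appendix

Appendix A fixes notation. Appendix B shows that the model can be cut in space and in time. Appendices C, D and E prove the three theorems.

## A Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $X[\mathcal I]$ for a principal submatrix. An empty matrix has log-determinant zero. For positive definite $X$, let $\mathcal E(X)=(X^{-1},\log\det X)$. The size $|\cdot|$ of such a pair is the larger of the norms of its two entries.

For symmetric $X$ and a real function $\phi$ on cells, set

$$
X^\phi(c,c')=X(c,c')\cosh(\phi(c)-\phi(c')).
$$

This is the symmetric part of $e^\phi Xe^{-\phi}$, where $e^\phi$ is a diagonal matrix.

Suppose that $X\succeq\Theta^{-1}I$ has dimension at most $\Theta$, and that $Y$ is symmetric with $\|Y-X\|\le1/(2\Theta)$. The resolvent identity and Weyl's inequality give

$$
Y\succeq(2\Theta)^{-1}I,\qquad |\mathcal E(Y)-\mathcal E(X)|\le2\Theta^2\|Y-X\|. \tag{9}
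$$

## B Cutting the Model in Space and Time

The first lemma combines the exponential weights of Combes and Thomas (1973) with the factorisation of decomposable Gaussian models (Lauritzen, 1996).

**Lemma 1.** *Let $X$ be symmetric, with dimension at most $\Theta$ and spectrum in $[1/\Theta,\Theta]$. Partition its indices as $\mathcal I_1,\mathcal I_2,\mathcal I_3$. Suppose that $X^\phi\succeq(2\Theta)^{-1}I$ and that $\phi(c')-\phi(c)\ge g\ge\log(8\Theta^4)$ for all $c\in\mathcal I_1$, $c'\in\mathcal I_3$. Then*

$$
\big|\mathcal E(X)-\mathcal E(X[\mathcal I_1\cup\mathcal I_2])-\mathcal E(X[\mathcal I_2\cup\mathcal I_3])+\mathcal E(X[\mathcal I_2])\big|\le32\Theta^5e^{-g}.
$$

*Proof.* The bound on the symmetric part gives $\|e^\phi X^{-1}e^{-\phi}\|\le2\Theta$. Hence the $(\mathcal I_3,\mathcal I_1)$ block of $X^{-1}$ has norm at most $2\Theta e^{-g}$. Set this block and its transpose to zero, and call the result $\hat X^{-1}$. By (9), $\hat X$ is positive definite and

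$$
\|\hat X-X\|\le4\Theta^3e^{-g}\le1/(2\Theta).
$$

Under $N(0,\hat X)$, the first and third blocks are independent given the second. The density therefore factorises as $p_{12}p_{23}/p_2$, so the expression in the lemma vanishes for $\hat X$. Apply (9) to each of its four terms. ∎

**Lemma 2 (Space).** *Let $j<J$, and let $\phi(c)=\gamma s_e/g_j$, where $s_e$ is a fixed coordinate of the site of $c$. If $\Sigma\succeq\Theta^{-1}I$, then $A_{j+1}^\phi\succeq(2\Theta)^{-1}I$.*

*Proof.* The weight leaves $\Sigma$ and $K_0$ unchanged. Put $a=\gamma/g_j$ and consider a term $K_{kl}$ of width $h\le\bar h_{j+1}$, so that $ah\le1/\rho\le1$. For a standard normal vector $\zeta\in\mathbb R^d$,

$$
e^{-|x|^2/(2h^2)}\cosh(ax_e)=e^{a^2h^2/2}\,\mathbb E\big[\cos(ah\zeta_e)\cos(\zeta'x/h)\big].
$$

Replacing the Gaussian factor of $K_{kl}$ by $\cos(\zeta'(s-s')/h)$ gives a positive semidefinite matrix with the same trace. Also $\cos(ah\zeta_e)\ge-\mathbf 1\{|\zeta_e|>\rho\}$. Therefore

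$$
K_{kl}^\phi\succeq-4e^{-\rho^2/2}\operatorname{tr}(K_{kl})\,I.
$$

The sum of these lower bounds is at least $-4\Theta e^{-\rho^2/2}I=-(2\Theta)^{-1}I$. ∎

**Lemma 3 (Time).** *Let $\tau<\infty$, $\Delta=\lceil80\tau\log\Theta\rceil$ and $\phi(c)=\max(t,\Delta)/(4\tau)$. Then $A^\phi\succeq(2\Theta)^{-1}I$.*

*Proof.* Split $K$ into the contributions of the innovations and of the initial state.

The first is a sum over $k$ of Kronecker products of a positive semidefinite matrix with $(D_k'D_k)^{-1}$. Here $D_k$ is $T\times T$, with ones on the diagonal and $-f_k$ on the subdiagonal. We have

$$
\|D_kx\|\ge\|x\|/\tau,\qquad \|e^{\pm\phi}D_ke^{\mp\phi}-D_k\|\le e^{1/(4\tau)}-1\le\frac1{3\tau}.
$$

Consequently

$$
x'e^\phi D_k'D_ke^{-\phi}x=\langle e^{-\phi}D_ke^{\phi}x,\ e^{\phi}D_ke^{-\phi}x\rangle\ge\Big(1-\frac23-\frac19\Big)\|D_kx\|^2.
$$

If a matrix has positive definite symmetric part, so does its inverse. The contribution of the innovations thus remains positive semidefinite after weighting.

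In the contribution of the initial state, an entry changes only if $t^*=\max(t,t')>\Delta$. It then changes by at most $\Theta e^{-t^*/\tau}e^{t^*/(4\tau)}\le\Theta^{-59}$. The total change has norm at most $\Theta^{-58}$, while $\Sigma\succeq\Theta^{-1}I$. ∎

Both lemmas pass to principal submatrices.

## C Proof of Theorem 1

### C.1 Reduction to (5)

Append to $W$ the rows $e_k'$ and $(e_k+e_{k'})'$, where the $e_k$ are the unit vectors of $\mathbb R^q$, as variables that are never observed. By polarisation, it suffices to find the conditional mean and variance of the signal in each cell.

Let $D$ be diagonal, with entry $\sigma_i^{-2}$ on observed cells and zero elsewhere. Set $y_c=0$ on unobserved cells. The conditional covariance of the signal is $V=K(I+DK)^{-1}$ and its conditional mean is $VDy$. Up to an explicit constant,

$$
-2\log p(y_{1:T})=\log\det(I+DK)+y'Dy-y'DVDy.
$$

For all positive semidefinite $D$ and $K$, we have $0\preceq V\preceq K$ and $(I+DK)^{-1}=I-DV$. On pairs of norm $e^{\mathcal O(L)}$, the outputs are therefore $e^{\mathcal O(L)}$-Lipschitz in $(D,K)$. For a large constant $C_1$, changing $D$ and $K$ by $e^{-C_1L}$ changes them by at most $e^{-L}/4$. We replace the zeros on the diagonal of $D$ by $e^{-C_1L}$, and put $\Sigma=D^{-1}$.

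Next we discretise (2). Suppose a function is analytic and decays uniformly in a strip of half-width $a$, with absolute integrals along horizontal lines at most $M$. Then the trapezoidal rule with step $\delta$ has error at most $2M/(e^{2\pi a/\delta}-1)$ (Trefethen and Weideman, 2014, Theorem 5.1).

On $|\operatorname{Im}w|\le\pi/3$, the integrand in (2) is bounded in modulus by $\exp(\nu_k\operatorname{Re}w-e^{\operatorname{Re}w}/2)$, uniformly in $x$. A step $1/(CL)$ and truncation to $|w|\le CL$, with $C$ large, thus give the required accuracy with $\mathcal O(L^2)$ positive terms. This yields (3).

In the modified model,

$$
V=\Sigma-\Sigma A^{-1}\Sigma,\qquad VDy=y-\Sigma A^{-1}y,
$$

and the likelihood expression equals $\log\det A-\log\det\Sigma+y'A^{-1}y$. By (4), it is enough to compute (5) with entrywise error $\Theta^{-4}$.

### C.2 Accuracy of the Recursion

The estimates in this subsection use only that $\Sigma$ and all $A_j$ have spectrum in $[1/\Theta,\Theta]$. By (4), they remain valid if one diagonal entry of $\Sigma$ moves by at most $1/\Theta$.

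The discarded part of (6) is a positive semidefinite kernel. Its diagonal is the probability that a Poisson variable $Y$ of mean $|x|^2$ is at least $2(b^2+\gamma)$. Since $\mathbb E2^Y=e^{|x|^2}\le e^{b^2}$, this probability is at most $e^{-\gamma}$. Bounding norms by traces, we obtain at depth $j<J$

$$
\|A_j[v]-A_{j+1}[v]-U_vU_v'\|\le\Theta e^{-\gamma}. \tag{10}
$$

Let $e_j$ be the largest value of $|(P_v,\Lambda_v)-\mathcal E(A_j[v])|$ at depth $j$. We claim that, for $C_*\ge10$,

$$
e_j\le\Theta^{10(J-j)}e^{-\gamma}. \tag{11}
$$

Whenever $B_v$ is positive definite, the Woodbury identity and the determinant lemma turn (8) into

$$
P_v=(B_v^{-1}+U_vU_v')^{-1},\qquad \Lambda_v=\Lambda_v^-+\log\det(B_v^{-1}+U_vU_v')-\log\det B_v^{-1}. \tag{12}
$$

In particular $e_J=0$.

Suppose (11) holds at depth $j+1$. Apply Lemmas 1 and 2 to $A_{j+1}[v]$, with the partition $S^-,S^0,S^+$ and $g=\gamma$. This gives

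$$
|(B_v,\Lambda_v^-)-\mathcal E(A_{j+1}[v])|\le\theta:=3e_{j+1}+32\Theta^5e^{-\gamma}\le\frac1{6\Theta^3}.
$$

By (9), $B_v\succeq(2\Theta)^{-1}I$ and $\|B_v^{-1}-A_{j+1}[v]\|\le2\Theta^2\theta$. By (10),

$$
\|B_v^{-1}+U_vU_v'-A_j[v]\|\le3\Theta^2\theta.
$$

Applying (9) in (12) gives $e_j\le11\Theta^4\theta\le\Theta^{10}\max(e_{j+1},e^{-\gamma})$, which proves (11).

The argument also shows that each $C_v$ is positive definite, and that $B_v$, $B_v^{-1}$ and $P_v$ have norm at most $2\Theta$.

### C.3 Evaluation on a Planar Grid

We use the following form of nested dissection (George, 1973; Lipton et al., 1979).

**Lemma 4.** *Let a positive definite matrix have blocks of size at most $r$, indexed by an $a_1\times a_2$ grid, and let blocks vanish between points at sup-distance greater than two. Its log-determinant, and the solution of a linear system, can be computed in*

$$
\mathcal O\big(r^3a_1a_2\min(a_1,a_2)^{\omega-2}\log^2(2a_1a_2)\big)
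$$

*operations, without branching on the entries.*

*Proof.* Group the grid points in $2\times2$ squares, so that only adjacent points interact. Recursively bisect the longer side by a grid line, and eliminate that line after both halves.

Each rectangle in the recursion either spans the short side of the grid or has bounded aspect ratio. If its shorter side is $a$, its separator and outer boundary therefore contain $\mathcal O(a)$ points. The elimination takes $\mathcal O(r^3a^\omega\log 2a)$ operations by recursive block inversion (Strassen, 1969). All pivots are positive.

The rectangles at one depth are disjoint, so at each depth $\sum a^\omega\le a_1a_2\min(a_1,a_2)^{\omega-2}$. There are $\mathcal O(\log(2a_1a_2))$ depths. ∎

Fix a node $v$, and write $u\le v$ if $u$ is in its subtree. Let $\epsilon_v=1$ and $\epsilon_u=\chi_u\epsilon_{\mathrm{parent}(u)}$. With $w$ ranging over leaves, consider the indefinite quadratic form

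$$
\mathcal Q_v(y,\xi)=\sum_{u\le v}\epsilon_u\|\xi_u\|^2+\sum_{w\le v}\epsilon_w\Big\|\Sigma[w]^{-1/2}\Big(y-\sum_{w\le u\le v}U_u\xi_u\Big)[w]\Big\|^2.
$$

Let $\mathcal A_v$ be half its Hessian in $\xi$. At an interior node,

$$
\mathcal Q_v(y,\xi)=\|\xi_v\|^2+\sum_{u\text{ child of }v}\chi_u\,\mathcal Q_u(y-U_v\xi_v,\xi).
$$

We show by induction that $\mathcal A_v$ is invertible and that the stationary value in $\xi$ is $y'P_vy$. Eliminating the variables of the strict descendants leaves

$$
\|\xi_v\|^2+(y-U_v\xi_v)'B_v(y-U_v\xi_v).
$$

This has half-Hessian $C_v$ and stationary value $y'P_vy$, as required. The Schur determinant formula also gives

$$
\log\det C_v=\log|\det\mathcal A_v|-\sum_{u\text{ child of }v}\log|\det\mathcal A_u|. \tag{13}
$$

It remains to compute $|\det\mathcal A_v|$ and the stationary value. Number the leaves below $v$ as $w=1,\dots,m_v$ in depth-first order, so that the leaves below any node are consecutive.

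At the grid point $(w,t)$, store a copy $x_u(w,t)$ of $x_u(t)$ for each $u$ with $w\le u\le v$. These are at most $(J+1)R$ numbers. If $w$ is the first leaf below $u$, impose (7) on this copy. Otherwise impose $x_u(w,t)=x_u(w-1,t)$.

These equations read $\mathbb Bx=\mathbb G\xi$. The matrix $\mathbb B$ is unit lower triangular and couples only adjacent grid points. The matrix $\mathbb G$ is block diagonal over the grid, once $\xi_u(t)$ is placed at the first leaf below $u$.

Let $E$ be the diagonal matrix of the signs $\epsilon_u$. Each observation term involves a single grid point, so

$$
\mathcal Q_v=\xi'E\xi+x'\mathbb Hx-2\mathbf r'x+\sum_w\epsilon_w\,y[w]'\Sigma[w]^{-1}y[w]
$$

for an explicit block diagonal matrix $\mathbb H$ and vector $\mathbf r$. Thus $\mathcal A_v=E+\mathbb G'(\mathbb B')^{-1}\mathbb H\mathbb B^{-1}\mathbb G$. Define

$$
Z=\begin{pmatrix}\mathbb B&\mathbb GE\mathbb G'\\-\mathbb H&\mathbb B'\end{pmatrix}.
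$$

Since $\det\mathbb B=1$ and $E^2=I$,

$$
\det Z=\det\big(I+\mathbb B^{-1}\mathbb GE\mathbb G'(\mathbb B')^{-1}\mathbb H\big)=\det E\,\det\mathcal A_v.
$$

At the stationary point, put $\mu=(\mathbb B')^{-1}(\mathbb Hx-\mathbf r)$. Then $\xi=-E\mathbb G'\mu$, so

$$
Z\begin{pmatrix}x\\ \mu\end{pmatrix}=\begin{pmatrix}0\\-\mathbf r\end{pmatrix}.
$$

The stationary value is the constant term of $\mathcal Q_v$ minus $\mathbf r'x$.

The matrix $Z'Z$ satisfies Lemma 4 on an $m_v\times(T+1)$ grid. Both required quantities therefore cost $\tilde{\mathcal O}(m_vT\min(m_v,T)^{\omega-2})$. At each depth, $\sum_vm_v\le e^2m$. Using (8) and (13), we obtain $\Lambda_{\rm root}$ and $y'P_{\rm root}y$ in

$$
\tilde{\mathcal O}\big(mT\min(m,T)^{\omega-2}\big) \tag{14}
$$

operations.

### C.4 Means and Variances

The tree and the maps $U_v$ do not depend on $\Sigma$ or $y$. As a function of these, the computation above is a straight-line program. All first partial derivatives of an output of such a program can be evaluated at a constant multiple of its cost (Baur and Strassen, 1983; Griewank and Walther, 2008).

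Differentiating $y'P_{\rm root}y$ gives $2P_{\rm root}y$, whose error is controlled by (11). Since $\partial\log\det A/\partial\Sigma_{cc}=(A^{-1})_{cc}$, it remains to show that the derivatives of $\Lambda_{\rm root}$ are accurate.

Let a dot denote differentiation in $\Sigma_{cc}$, and put $X=B_v^{-1}$. By (12),

$$
\dot X=-X\dot B_vX,\qquad \dot P_v=-P_v\dot XP_v,\qquad \dot\Lambda_v=\dot\Lambda_v^-+\operatorname{tr}\big((P_v-B_v)\dot X\big).
$$

Let $\mu_j$ be the maximum of $1$, $\|\dot P_v\|^2$, $\|\ddot P_v\|$ and $|\ddot\Lambda_v|$ at depth $j$. Differentiating once more, and using the norm bounds of C.2, gives $\mu_J\le\Theta^{C_2}$ and $\mu_j\le\Theta^{C_2}\mu_{j+1}$. The constant $C_2$ is absolute and does not depend on $C_*$.

So $\mathcal R=\Lambda_{\rm root}-\log\det A$ satisfies

$$
|\mathcal R|\le\Theta^{10J}e^{-\gamma},\qquad |\ddot{\mathcal R}|\le\Theta^{C_2(J+1)}+\Theta^2
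$$

on an interval of radius $1/\Theta$ about the given $\Sigma_{cc}$. Taylor's formula with step $e^{-\gamma/2}$ gives

$$
|\dot{\mathcal R}|\le\big(2\Theta^{10J}+\Theta^{C_2(J+1)}+\Theta^2\big)e^{-\gamma/2}.
$$

For $C_*$ large, all of (5) is thus computed with entrywise error $\Theta^{-10}$ at cost (14). This proves the theorem when $\tau=\infty$, or when $T\le2\Delta$ with $\Delta$ as in Lemma 3.

### C.5 Finite Memory

Otherwise, divide time into consecutive blocks $\mathcal T_1,\dots,\mathcal T_r$ of length $\Delta$, the last possibly shorter. For $2\le a<r$, apply Lemmas 1 and 3 to the partition

$$
\mathcal T_1\cup\dots\cup\mathcal T_{a-1},\qquad \mathcal T_a,\qquad \mathcal T_{a+1},
$$

with $g=\Delta/(4\tau)\ge20\log\Theta$. Summing over $a$ gives

$$
\Big|\mathcal E(A)-\sum_{a=1}^{r-1}\mathcal E(A[\mathcal T_a\cup\mathcal T_{a+1}])+\sum_{a=2}^{r-1}\mathcal E(A[\mathcal T_a])\Big|\le\Theta^{-13}.
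$$

A window starting after time $t_0$ is again a model of the form (3). Its initial parameters are $f_k^{2t_0}\vartheta_k+\sum_{u=0}^{t_0-1}f_k^{2u}$ and $F^{t_0}\Sigma_0F^{t_0}$, and it inherits (4).

Apply C.2–C.4 to each of the $\mathcal O(T/\Delta)$ windows and add the results with their signs. The error in (5) is below $\Theta^{-4}$, and the cost is $\tilde{\mathcal O}(mT\min(m,\Delta)^{\omega-2})$. Since $\Delta=\tilde{\mathcal O}(\tau)$ and $\Delta<T$, the theorem follows. ∎

## D Proof of Theorem 2

We use the reduction of C.1, which applies to every initial segment of the data. If $n=m$, the Kalman filter with recursive block inversion takes $\tilde{\mathcal O}(m^\omega)$ operations per step, as claimed.

Suppose instead that $n=\min(T,\tau)$. If $\tau=\infty$ or $t\le2\Delta+1$, apply C.2–C.4 to the times $1,\dots,t$. Otherwise apply Lemmas 1 and 3 to the partition $[1,t-\Delta-1]$, $[t-\Delta,t-1]$, $\{t\}$. Up to an error $\Theta^{-14}$,

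$$
\mathcal E(A[1,t])-\mathcal E(A[1,t-1])=\mathcal E(A[t-\Delta,t])-\mathcal E(A[t-\Delta,t-1]).
$$

The second term on each side vanishes in the rows of time $t$. The moments at time $t$ are therefore obtained from the window $[t-\Delta,t]$, and the likelihood increment from the two windows on the right. Summing the increments multiplies their error by at most $T\le\Theta$, which keeps it below $\Theta^{-4}$.

Each window has length $\tilde{\mathcal O}(n)$, so by (14) it costs $\tilde{\mathcal O}(mn^{\omega-1})$. ∎

## E Proof of Theorem 3 and Corollary 1

We extract subgraph counts from a power series, as Musco et al. (2018) do for general matrices.

### E.1 An Idealised Model

Let $f=1-1/\tau$, $\Xi=2mT^2$ and $\lambda=\Xi^{-20}$. Take

$$
W=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad F=\operatorname{diag}(f,0),\qquad z(\cdot,0)=0,\qquad \sigma_1^2=1/\lambda.
$$

All observed values are zero. Divide the sites into clusters of size $3k$ and time into periods of length $7k$. Leftover sites form one further cluster, and leftover sites and times carry no data. A *tile* is a pair of a full cluster and a period, so there are $Q$ tiles. Variable 2 is observed at every site of a tile at its last time step.

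In the idealised model, $\sigma_2^2=0$, the field $\eta_1$ is independent across sites, and $\eta_2$ is constant within clusters and independent between them.

This model is approximated by admissible ones. Place site $j$ of cluster $g$, both numbered from zero, at $g/m+j\delta^2/m^2$ on the first axis. Take $\kappa_1=m^2/\delta^3$, $\kappa_2=m/\delta$ and $\sigma_2^2=\delta$. With $r=\kappa_i|x|$, formula (2) gives

$$
M_i(x)\le4\nu_i/r^2,\qquad 1-M_i(x)\le Cr^{\min(\nu_i,1)}.
$$

All covariances are therefore within $CT\delta^{\min(\nu_2,1)}$ of their idealised values.

The inverse of the idealised data covariance has norm $(mT)^{\mathcal O(1)}$. Indeed, the block of variable 2 is at least $I/4$, its Schur complement is at least $I/\lambda$, and all entries are polynomially bounded. Taking $\delta=(mT)^{-C}$ and $L=\mathcal O(\log(mT))$ with large constants, each call returns the idealised outputs within $\Xi^{-200}$.

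Given variable 2, the tiles are independent. Within a tile, number the times from $1$, and write $c=(s,t)$ for a cell of variable 1. The covariances of $z_1$ and $z_2$ are

$$
K_1(c,c')=\mathbf 1\{s=s'\}\Gamma(t,t'),\qquad K_2(c,c')=\mathbf 1\{t=t'\}.
$$

Put $b_t=\sum_{u=0}^{t-1}f^{2u}$. For $t\le t'<7k$,

$$
\Gamma(t,t')=
\begin{cases}
f^{t'-t}b_t&\text{when filtering before the end of the period},\\
f^{t'-t}b_tb_{7k-t'}/b_{7k}&\text{when the end of the period is observed}.
\end{cases} \tag{15}
$$

The second line is the inverse of the tridiagonal matrix with entries $1+f^2$ and $-f$. Since $\tau\ge7k$, we have $f^{7k}\ge1/3$. The first line is thus at least $1/3$, and the second at least $1/(21k)$.

### E.2 Rainbow Sums

Let $K=K_1+K_2$, and let $O$ be the set of observed cells of variable 1 in a tile. The tile contributes $|O|\log(2\pi/\lambda)$ to $-2\log p$, plus

$$
\log\det(I+\lambda K[O])=\sum_{j\ge1}\frac{(-1)^{j+1}\lambda^j}{j}\sum_{c_1,\dots,c_j\in O}K(c_1,c_2)\cdots K(c_j,c_1). \tag{16}
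$$

Conditioning on $O$ changes the covariance of $z_a(c)$ and $z_{a'}(c)$ by

$$
\sum_{j\ge1}(-\lambda)^j\sum_{c_1,\dots,c_j\in O}K_a(c,c_1)K(c_1,c_2)\cdots K(c_{j-1},c_j)K_{a'}(c_j,c). \tag{17}
$$

Only sequences in which consecutive cells share a site or a time contribute.

Partition $O$ into $r$ colours, with $3\le r\le9$. Make one call for each subset of the colours, in all tiles at once, and form the alternating sum of the outputs. By inclusion–exclusion, only sequences that use every colour survive. The leading term has $j=r$, and its inner sum runs over sequences with exactly one cell of each colour. We call this the *rainbow sum*.

The inner sum of order $j$ is at most $\Xi^{j+1}$, even when added over tiles. After division by $\lambda^r$, we therefore know the rainbow sum within $\Xi^{-8}$. This is far below every nonzero weight that occurs next. For (16), we obtain the total over the tiles concerned.

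### E.3 Triangles and Matrix Products

Split each cluster into groups $V_1,V_2,V_3$ of size $k$, each indexed by $1,\dots,k$. Given zero–one matrices $X,Y,Z$ for a tile, use the colours

$$
\begin{aligned}
O_1&=\{(i,\,i):i\in V_1\},& O_2&=\{(j,\,i):j\in V_2,\ X_{ij}=1\},\\
O_3&=\{(j,\,k+l):j\in V_2,\ Y_{jl}=1\},& O_4&=\{(i,\,k+l):i\in V_1,\ Z_{il}=1\}.
\end{aligned}
$$

Cells of different colours can share a time only for the pairs $O_1,O_2$ and $O_3,O_4$. They can share a site only for $O_2,O_3$ and $O_4,O_1$. The rainbow sum of (16) is thus

$$
8\sum_{i,j,l}\Gamma(i,k+l)^2X_{ij}Y_{jl}Z_{il}.
$$

It is zero if the tripartite graph defined by $X,Y,Z$ has no triangle, and at least $8(21k)^{-2}$ otherwise. This proves part 1.

For part 2, omit $O_4$. Use (17) with $a=1$, $a'=2$ and $c=(i,k+l)$, where $i\in V_1$. The first cell must lie in $O_1$ and the last in $O_3$, so the rainbow sum is $\Gamma(i,k+l)^2(XY)_{il}$. Divide by the known factor and round by binary search.

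### E.4 Four-Cliques

Identify three parts of the graph with $V_1,V_2,V_3$, and let the fourth be $\{1,\dots,k\}$. Write $\sim$ for adjacency, and read the index $a\in\{1,2,3\}$ cyclically. Put $t_a(i)=(a-1)k+i$. For a permutation $\pi$ of $\{1,2,3\}$, use the nine colours

$$
\begin{aligned}
\mathsf M_a&=\{(i,\,t_a(i)):i\in V_a\},\\
\mathsf N_a&=\{(j,\,t_a(i)):i\in V_a,\ j\in V_{a+1},\ i\sim j\},\\
\mathsf R_a&=\{(i,\,3k+3(l-1)+\pi(a)):i\in V_a,\ 1\le l\le k,\ i\sim l\}.
\end{aligned}
$$

The first $3k$ steps store the graph on $V_1\cup V_2\cup V_3$. The next $3k$ steps present, in turn, the neighbourhood of each vertex $l$ of the fourth part.

Different colours can share a time only for the pairs $\mathsf M_a,\mathsf N_a$. They can share a site only within the triples $\mathsf N_{a-1},\mathsf R_a,\mathsf M_a$. Hence $\mathsf R_a$ must lie between $\mathsf N_{a-1}$ and $\mathsf M_a$. Every closed rainbow sequence therefore follows one of the 18 rotations and reflections of

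$$
\mathsf R_1,\mathsf M_1,\mathsf N_1,\mathsf R_2,\mathsf M_2,\mathsf N_2,\mathsf R_3,\mathsf M_3,\mathsf N_3.
$$

Such a sequence corresponds to a triangle $(i_1,i_2,i_3)$ together with vertices $l_a\sim i_a$ of the fourth part. Let $u_a=3k+3(l_a-1)+\pi(a)$. By the first line of (15), its weight is

$$
\prod_{a=1}^3\Gamma(t_a(i_a),u_a)\,\Gamma(t_a(i_a),u_{a+1})=\prod_{a=1}^3b_{t_a(i_a)}^2f^{2(u_a-t_a(i_a))}\ \ge\ 3^{-6}. \tag{18}
$$

This does not depend on $\pi$. Let $\Psi(h_1,h_2,h_3)$ be the total weight of the configurations with $l_a\le h_a$ for each $a$.

Subtract from $\log p(y_{1:t})$ its value at the end of the previous period. What remains is the log-likelihood of the current tiles. At local time $3k+3(l-1)+r$, with $0\le r\le3$, the rainbow sum of a tile is $18\Psi(h_1,h_2,h_3)$, where

$$
h_a=\begin{cases}l&\text{if }\pi(a)\le r,\\ l-1&\text{otherwise}.\end{cases}
$$

The six permutations thus give $\Psi$, summed over the current tiles, at all eight points of $\{l-1,l\}^3$. The third mixed difference over these points keeps exactly the configurations with $l_1=l_2=l_3=l$. These are the 4-cliques through $l$, and (18) shows that their presence is detected.

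To use filtered variances instead, omit $\mathsf R_1$. Apply (17) with $a=a'=1$ and $c=(i,u)$, where $i\in V_1$ and $u=3k+3(l-1)+r$ is the current time. The cell $c$ takes the place of the $\mathsf R_1$ cell, so the weights are (18) with $i_1=i$ and $u_1=u$, each counted twice.

Divide by the known factor $2f^{2(u+\pi(2)+\pi(3))}$, which lies between absolute positive constants. The result depends only on $i,h_2,h_3$. Its second mixed difference over $\{l-1,l\}^2$ detects the triangles $(i,i_2,i_3)$ with $i_2\sim l$ and $i_3\sim l$. It remains to check whether $i\sim l$.

Each version uses at most $6\cdot2^9$ calls. This proves part 3. ∎

### E.5 Proof of Corollary 1

Partition $N$ vertices, or matrix indices, into groups of size $k$. Triangle detection and matrix multiplication split into $(N/k)^3$ instances of size $k$, and 4-clique detection splits into $(N/k)^4$ instances. Take $N=k\lfloor Q^{1/3}\rfloor$ in the first two cases and $N=k\lfloor Q^{1/4}\rfloor$ in the last. Forming the instances and combining the answers takes $\mathcal O(Qk^2)=\mathcal O(mT)$ operations. ∎
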